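\documentclass[conference,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof for Coded Sparse Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{sparse code} of Wang, Liu and Shroff protects a distributed product $C=A^{\intercal}B$, split into $mn$ blocks, against slow workers. Their main theorem gives a recovery threshold of $\Theta(mn)$ with high probability and a decoding time of $O(nnz(C)\ln(mn))$, where the stragglers are independent of the code and time counts the operations on matrix blocks. Its proof combines a long perfect matching analysis with the asymptotic theory of peeling decoders. We prove the theorem for the same code and in the same model from \emph{one elementary union bound}, which controls both the rank and the peeling process. The failure probability is at most $6/(mn)$. A single rooting step suffices if the root is well chosen, and at most two are needed in expectation if roots are chosen at random.
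\end{abstract}

\section{Introduction}

We study the distributed computation of $C=A^{\intercal}B$ for sparse matrices $A\in\mathbb{R}^{s\times r}$ and $B\in\mathbb{R}^{s\times t}$. The product is split into $mn$ blocks, and a master node has to assemble it without waiting for the slowest of its $N$ workers, the ``stragglers''. The polynomial code~\cite{yu} needs the results of only $mn$ workers, which is optimal, but it does not exploit sparsity. Wang, Liu and Shroff~\cite{wls} introduced the \emph{sparse code}, in which a worker returns a random linear combination of $O(\ln(mn))$ blocks on average. The master \emph{peels} off one block at a time. When it is stuck, it obtains one block by linear algebra, which is called a \emph{rooting step}. Theorem~1 of~\cite{wls} states that $\Theta(mn)$ results suffice with high probability and allow decoding in time $O(nnz(C)\ln(mn))$, where $nnz$ counts nonzero entries.

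\subsection{Motivation: Two Separate Analyses}

The proof in~\cite{wls} has two unrelated parts. The first shows that the coefficient matrix has full rank. It passes through the Schwartz--Zippel lemma and Hall's theorem, and then excludes the obstructions to a perfect matching in seven cases. The second shows that peeling recovers almost all blocks. It imports the martingale analysis of~\cite{lmss} and checks its hypothesis on the generating function of the degrees.

However, both parts face the same obstacle: a set of blocks that no received equation meets exactly once. The support of a kernel vector is such a set, and so is the set of unknown blocks when peeling is stuck. This suggests a question: \emph{can one direct estimate on these sets replace both analyses?}

\subsection{Main Contribution}

We show that it can. With high probability, every nonempty set of at most half of the blocks is met exactly once by a \emph{short} equation. For sets of more than a quarter of the blocks, short means that the equation has two terms. Hence the two-term equations connect more than half of the blocks, and peeling from any one of these never gets stuck. The same fact leaves a kernel of dimension at most one, which further equations remove.

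The proof is contained in Sections~\ref{sec:decoder} and~\ref{sec:theory}. Its only probabilistic tools are the union bound and Markov's inequality, and it uses no lemma of~\cite{wls}. The perfect matching theorem for exactly $mn$ results~\cite[Theorem~2]{wls}, an intermediate step there, is neither needed nor reproved here.

\section{Preliminary}

Split $A=[A_1,\ldots,A_m]$ and $B=[B_1,\ldots,B_n]$ evenly by columns. Put $d=mn$, assume $d\geq 8$, and list the products $A_i^{\intercal}B_j$ as $C_1,\ldots,C_d$. We write $[d]=\{1,\ldots,d\}$.

\begin{definition}\emph{(Sparse code~\cite{wls})}
Let $S$ be a finite set of at least two nonzero reals, such as the set $[d^2]$ used in~\cite{wls}. Worker $k$ returns $\tilde{C}_k=\sum_b M_{kb}C_b$. The rows $(M_{kb})_{b\in[d]}$ are generated independently. Each draws its degree $l$ from the Wave Soliton distribution
\begin{equation*}
p_1=\frac{\tau}{d},\qquad p_2=\frac{\tau}{70},\qquad p_l=\frac{\tau}{l(l-1)}\quad(3\leq l\leq d),\qquad \tau=\frac{35}{18}.
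\end{equation*}
Its support is a uniform $l$-subset of $[d]$, and its nonzero entries are independent and uniform in $S$.
\end{definition}

We use only two properties of this distribution, both immediate from the formula:
\begin{equation}\label{eq:facts}
p_{l+1}\geq\frac{1}{18\,l(l+1)}\quad(1\leq l<d),\qquad\qquad \alpha\triangleq\sum_{l=1}^{d}lp_l\leq\tau\sum_{l=1}^{d}\frac1l=O(\ln d).
\end{equation}

We keep the conventions of the analysis in~\cite{wls}. The order in which workers respond is independent of the code, so the first $K$ results have a coefficient matrix $M\in\mathbb{R}^{K\times d}$ with independent rows distributed as above. The code is decodable when $M$ has rank $d$. Decoding time counts the work on matrix blocks: rescaling a block $X$, or adding a multiple of it to another block, costs $O(nnz(X))$. Scalar computations on $M$, which do not involve $A$ or $B$, are not counted.

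Finally, let $G(M)$ be the graph on $[d]$ whose edges are the supports of the degree-two rows of $M$.

\subsection{Main Results}

We prove the following explicit form of~\cite[Theorem~1]{wls}.

\begin{theorem}\label{thm:main}
In the above model, let $K=577d\leq N$. With probability at least $1-6/d$, the matrix $M$ has rank $d$ and Algorithm~\ref{alg:decode} recovers $C$ for all inputs $A,B$, with the following guarantees.
\begin{enumerate}
\item If the root is taken from the largest component of $G(M)$, there is at most one rooting step, and the decoding time is $O(nnz(C)\ln d)$.
\item If roots are drawn uniformly at random, as in~\cite{wls}, the number $\rho$ of rooting steps satisfies $\mathbb{P}(\rho>j\mid M)\leq 2^{-j}$ for all integers $j\geq 0$, and the expected decoding time is $O(nnz(C)\ln d)$.
\end{enumerate}
\end{theorem}

Fewer than $d$ rows cannot have rank $d$. The recovery threshold is therefore $\Theta(mn)$ with high probability, and part~1 gives the decoding time claimed in~\cite{wls}. The constant in the threshold is unspecified in~\cite{wls}, and we have not tried to optimize ours. Table~\ref{tab:comparison} compares the two proofs.

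\begin{table}[t]
\small
\caption{Comparison of the Two Proofs}
\label{tab:comparison}
\centering
\begin{tabular}{|c|c|c|}
\hline
Step & Proof in~\cite{wls} & This paper\\
\hline
Main estimate & Hall obstructions, seven cases & one sum (Lemma~\ref{lm:witness})\\
\hline
Peeling & martingale analysis of~\cite{lmss} & deterministic (Lemma~\ref{lm:structure})\\
\hline
Full rank & Edmonds matrix, Schwartz--Zippel & one kernel vector (Lemma~\ref{lm:rank})\\
\hline
\end{tabular}
\end{table}

\section{Decoding Sparse Codes}\label{sec:decoder}

A small example shows why the choice of root matters. After it, we recall the decoder of~\cite{wls} and bound its cost.

\subsection{Motivating Example}

Take six blocks, and suppose that the master has received
\begin{align*}
\tilde{C}_1&=C_1+C_2, & \tilde{C}_2&=C_2+C_3, & \tilde{C}_3&=C_1+C_3,\\
\tilde{C}_4&=C_3+C_4, & \tilde{C}_5&=C_1+C_4+C_5, & \tilde{C}_6&=C_2+C_5+C_6.
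\end{align*}
Every equation has at least two unknowns, and this remains true if we root $C_6$. The graph $G(M)$, however, has the component $\{1,2,3,4\}$. If we root $C_1=(\tilde{C}_1-\tilde{C}_2+\tilde{C}_3)/2$, the edges of this component give $C_2,C_3,C_4$, and the longer equations then give $C_5$ and $C_6$. We will see that a large random instance behaves in the same way.

\subsection{General Decoder}

If $M$ has rank $d$, then for each $v\in[d]$ there is a vector $y$ with $M^{\intercal}y=e_v$, the $v$th unit vector. A rooting step at $v$ computes
\begin{equation}\label{eq:root}
C_v=\sum\nolimits_{k=1}^{K}y_k\tilde{C}_k.
\end{equation}
Algorithm~\ref{alg:decode} is the decoder of~\cite{wls}, with the choice of root left open.

\begin{algorithm}[htb]
\caption{Peeling with rooting steps}
\label{alg:decode}
\begin{algorithmic}
\STATE Set $U=[d]$ and $Y_k=\tilde{C}_k$ for all $k$.
\WHILE{$U\neq\emptyset$}
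\IF{the support of some row $k$ meets $U$ in exactly one element $v$}
\STATE Set $C_v=Y_k/M_{kv}$.
\ELSE
\STATE Choose a root $v\in[d]$ and compute $C_v$ by (\ref{eq:root}).
\ENDIF
\STATE If $v\in U$, remove it from $U$ and subtract $M_{kv}C_v$ from each $Y_k$ with $M_{kv}\neq0$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The algorithm maintains $Y_k=\sum_{b\in U}M_{kb}C_b$, so its output is correct. Let $D_b\geq1$ be the number of nonzero entries in column $b$ of $M$. The initial copy and each rooting step cost $O(\sum_k nnz(\tilde{C}_k))$, and $\sum_k nnz(\tilde{C}_k)\leq\sum_b D_b\,nnz(C_b)$. Apart from this, block $C_b$ takes at most one division and $D_b$ subtractions. A run with $\rho$ rooting steps therefore takes time
\begin{equation}\label{eq:cost}
O\Big((1+\rho)\sum\nolimits_{b}D_b\,nnz(C_b)\Big).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

A \emph{stopping set} of a matrix is a nonempty set $U\subseteq[d]$ that the support of no row meets in exactly one element. We exclude small stopping sets by means of rows of low degree.

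\begin{definition}\emph{(Witness)}
A row is a witness for a nonempty set $U\subseteq[d]$ if its support meets $U$ in exactly one element and its degree is at least $2$ and at most $1+\sqrt{d/|U|}$. A matrix is good if it contains a witness for every $U$ with $1\leq|U|\leq d/2$.
\end{definition}

Let $M_0$ consist of the first $576d$ rows of $M$. If $M_0$ is good, then so is $M$.

\subsection{Structure of Stopping Sets}

\begin{lemma}\label{lm:witness}\emph{(Existence of witnesses)}
The matrix $M_0$ is good with probability at least $1-4/d$.
\end{lemma}
\begin{proof}
Fix $U$ of size $u$ with $1\leq u\leq d/2$. Put $x=u/d$ and $L=\lfloor x^{-1/2}\rfloor<d$. Consider a row of degree $l+1$ with $1\leq l\leq L$, and list its support in random order. A given position of the list falls in $U$ with probability $x$. Conditioned on this, each of the other $l$ positions falls in $U$ with probability $(u-1)/(d-1)\leq x$. Since $lx\leq\sqrt{x}<3/4$, the row meets $U$ exactly once with probability at least
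\begin{equation*}
(l+1)\,x\,(1-lx)\geq (l+1)\,x/4.
\end{equation*}
By (\ref{eq:facts}), a random row is thus a witness for $U$ with probability at least
\begin{equation*}
\sum_{l=1}^{L}\frac{x}{72\,l}\geq\frac{x}{72}\ln(L+1)\geq\frac{x}{144}\ln\frac1x.
\end{equation*}
So the probability that none of the $576d$ rows is a witness for $U$ is at most $e^{-4u\ln(1/x)}=x^{4u}$. The number of sets of size $u$ is $\binom{d}{u}\leq(e/x)^u\leq x^{-3u}$, because $x^{-2}\geq4>e$. Hence
\begin{equation*}
\mathbb{P}(M_0\text{ is not good})\leq\sum_{1\leq u\leq d/2}\Big(\frac{u}{d}\Big)^{u}\leq\sum_{u\geq1}\frac{u}{d}\,2^{1-u}=\frac4d.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lm:structure}\emph{(Large component)}
If a matrix $H$ is good, then $G(H)$ has a component $R$ with $|R|>d/2$, and every stopping set of $H$ contains $R$.
\end{lemma}
\begin{proof}
Suppose that all components have size at most $d/2$. Then some union $U$ of components satisfies $d/4<|U|\leq d/2$: take a component larger than $d/4$ if there is one, and otherwise add components until the total first exceeds $d/4$. A witness for $U$ has degree less than $1+\sqrt4=3$. It is therefore an edge with exactly one end in $U$, which is impossible. So $R$ exists.

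A stopping set has no witness, so it has more than $d/2$ elements and meets $R$. No edge has exactly one end in a stopping set, so it contains all of $R$.
\end{proof}

Several ingredients of this argument are known. Stopping sets come from~\cite{di}, the weights $1/(l(l-1))$ from~\cite{luby}, and a union bound over small sets handles the last stage of peeling in~\cite{lmss}. Counting empty cuts to find a large component is a standard device for random graphs, as is reserving fresh rows, which we do next. Darling, Levin and Norris~\cite{dln} showed that the edges of size two govern whether peeling spreads from a single root. The Raptor decoder of~\cite{rfc} already turns to a largest component of these edges when it is stuck. What we add is the degree cap in the definition of a witness, which lets one estimate cover the whole process.

\subsection{Full Rank Probability}

\begin{lemma}\label{lm:rank}\emph{(Full rank)}
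Conditioned on any good $M_0$, the matrix $M$ has rank $d$ with probability at least $1-1/d$.
\end{lemma}
\begin{proof}
Let $R$ be the large component of $G(M_0)$, and fix $v\in R$. If $M_0z=0$ and $z\neq0$, then the support of $z$ is a stopping set of $M_0$, so it contains $R$ by Lemma~\ref{lm:structure}. Thus $z\mapsto z_v$ is injective on $\ker M_0$. Either this kernel is trivial and we are done, or it is spanned by one vector $z$ with more than $d/2$ nonzero coordinates.

Each of the remaining $d$ rows meets the support of $z$ with probability at least $1/2$. When it does, fix its support and all its entries except one in the intersection. At most one value in $S$ for that entry makes the row orthogonal to $z$. So the rows are independently orthogonal to $z$ with probability at most $3/4$ each, and $\mathbb{P}(Mz=0)\leq(3/4)^d\leq1/d$ for $d\geq8$.
\end{proof}

\subsection{Recovery Threshold and Decoding Time}

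\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $D_b$ is binomial with parameters $K$ and $\alpha/d$, so $\mathbb{E}[2^{D_b}]=(1+\alpha/d)^K\leq e^{577\alpha}$. By Markov's inequality, $2^{D_b}>d^2e^{577\alpha}$ has probability at most $d^{-2}$. Let $\mathcal{E}$ be the event that $M$ is good, has rank $d$, and satisfies $2^{D_b}\leq d^2e^{577\alpha}$ for all $b$. Lemmas~\ref{lm:witness} and~\ref{lm:rank} give $\mathbb{P}(\mathcal{E})\geq1-4/d-1/d-1/d$.

On $\mathcal{E}$ we have $\max_b D_b=O(\ln d)$ by (\ref{eq:facts}), so the time (\ref{eq:cost}) is $O((1+\rho)\,nnz(C)\ln d)$. Whenever the algorithm makes a rooting step, $U$ is a stopping set of $M$. By Lemma~\ref{lm:structure}, it then contains the largest component $R$ of $G(M)$, and $|R|>d/2$. Consequently, no rooting step occurs once a block of $R$ has been recovered. Choosing the root in $R$ gives $\rho\leq1$. A uniform root lies in $R$ with probability more than $1/2$, which gives $\mathbb{P}(\rho>j\mid M)\leq2^{-j}$ and $\mathbb{E}[\rho\mid M]\leq2$.
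\end{proof}

This completes the proof. The rest of the section places the result in context.

\begin{remark}
The closest earlier analyses do not give Theorem~\ref{thm:main} directly. Luby's theorem on LT codes~\cite{luby} needs only $(1+o(1))d$ results, but it concerns the Robust Soliton distribution, which supplies a growing number of degree-one rows. The Wave Soliton distribution supplies only $O(1)$ of them in expectation. The limit theorems in~\cite{dln,ms} concern a fixed degree distribution and determine the recovered fraction of the blocks, whereas we need every block.
\end{remark}

\begin{remark}
The auxiliary Theorem~3 of~\cite{wls} asserts that a constant number of random roots suffices with probability $1-e^{-cd}$. For $K=O(d)$ this cannot hold literally. First, all rows omit $C_1$ with probability $(1-\alpha/d)^K\geq d^{-O(1)}$, so no decoder has exponentially small failure probability. Second, fix $j$ and draw the set $J$ of the first $j$ random roots in advance. A row with at most one entry outside $J$ either has degree one, or has degree at most $j+1$ and meets $J$. This has probability at most $(2+j(j+1))/d$. So with probability bounded away from zero as $d\to\infty$ there is no such row, and $j$ roots do not suffice. This is why part~2 of Theorem~\ref{thm:main} is a tail bound.
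\end{remark}

\begin{remark}
One may instead define the threshold by requiring recovery from every set of that many workers. If $577d\leq N=O(d)$, Theorem~\ref{thm:main} shows that this threshold too is $\Theta(d)$ with high probability, since it is at most $N$. If $N/d\to\infty$, the statement is false for the sparse code: by Markov's inequality, more than half of the workers omit $C_1$ with probability at least $1-2\alpha/d$.
\end{remark}

Since witnesses are short, the logarithm in the decoding time can also be removed on average by discarding most results. The proof is in the appendix.

\begin{corollary}\label{cor:linear}\emph{(Linear expected time)}
On the event $\mathcal{E}$, the master can decode from $d$ of the received rows having at most $5d$ nonzero coefficients in total. For each fixed input, the expected decoding time over the code, conditioned on $\mathcal{E}$, is then $O(nnz(C))$.
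\end{corollary}

\section{Conclusion}

For stragglers independent of the code, the recovery threshold and the decoding time of the sparse code both follow from one property: every nonempty set of at most half of the blocks has a short witness. The proof applies to any degree distribution satisfying (\ref{eq:facts}). Its constant $577$ is large, so it does not explain the small overheads that~\cite{wls} observes experimentally for other degree distributions at small $mn$.

\appendix

\subsection{Proof of Corollary~\ref{cor:linear}}

Assume $\mathcal{E}$, and let $R$ be the large component of $G(M)$. Scan the rows in order of arrival, and keep each edge inside $R$ that closes no cycle with those already kept. This yields a spanning tree of $R$. Next set $U=[d]\setminus R$. While $U$ is nonempty, keep the first witness for $U$ and delete from $U$ the element in which the witness meets it.

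We have kept $d-1$ rows. For any $v\in R$, order the tree edges outward from $v$ and follow them by the witnesses. Each row then contains exactly one index that differs from $v$ and occurs in no earlier row. So these rows are linearly independent, and they recover all blocks from $C_v$ by peeling. Keep also the first row of $M$ outside their span. The resulting $d\times d$ matrix $M'$ is invertible, and
\begin{equation*}
nnz(M')\leq2(|R|-1)+\sum_{u=1}^{d-|R|}\Big(1+\sqrt{d/u}\Big)+d\leq5d,
\end{equation*}
where we used $\sum_{u\leq d}u^{-1/2}\leq2\sqrt{d}$.

Let $D'_b$ be the number of nonzero entries in column $b$ of $M'$. Rooting $v$ and peeling with $M'$ costs $O(\sum_b D'_b\,nnz(C_b))$, as in (\ref{eq:cost}). Permuting the columns of $M$ changes neither its distribution, nor the event $\mathcal{E}$, nor the indices of the kept rows. The $d$ numbers $\mathbb{E}[D'_b\mid\mathcal{E}]$ are therefore equal, and each is at most $5$. The expected time is thus $O(nnz(C))$. \qed

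\end{document}
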